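\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\bf Failure of the trace--determinant criterion for wave equations coupled nonlinearly by velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
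\maketitle

\begin{abstract}
Two wave equations coupled by velocities through a constant matrix are exponentially stable exactly when its trace $\tau$ and determinant $\delta$ are positive. We replace the matrix by a smooth, globally Lipschitz map vanishing at $0$ whose Jacobian has constant trace $\tau$ and constant determinant $\delta$. On any smooth bounded domain of dimension $d\ge2$, with Dirichlet conditions, all such systems are exponentially stable if and only if $\tau>0$ and $4\delta\ge\tau^2$. For any two distinct positive eigenvalues and any $\sigma>0$, we construct such a map for which $e^{-\sigma t}$ times the energy is unbounded for Baire-generic data of finite energy. In one dimension, odd couplings with positive eigenvalues of ratio less than $2$ are stable on short intervals, while every ratio greater than $3$ allows periodic solutions.
\end{abstract}

\section{Introduction and Main Results}

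We study the long time behavior of two wave equations that are damped and coupled through a nonlinear function of their velocities. Our aim is to find how much of the linear stability criterion survives when it is imposed on the Jacobian matrix of this function.

For a constant real $2\times2$ matrix $B$ and $U=(u,v)$, Cui and Wang \cite[Theorem 1.1]{CW} proved that the Dirichlet problem for
\[
U_{tt}-\Delta U+BU_t=0
\]
is exponentially stable if and only if
\begin{equation}\label{lin}
\operatorname{tr}B>0,\qquad \det B>0 .
\end{equation}
They also remarked that one of their tools, the multiplier method, can handle nonlinear problems. By that method, Alabau-Boussouira, Wang and Yu \cite{AWY} obtained decay rates for
\[
u_{tt}-\Delta u+\rho(x,u_t)+b(x)v_t=0,\qquad v_{tt}-\Delta v-b(x)u_t=0
\]
with monotone $\rho$. Later works treat localized anti-symmetric couplings \cite{CW2} and variable nonnegative Hermitian damping matrices \cite{Klein}. In these three papers the energy is nonincreasing by assumption.

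Condition \eqref{lin}, by contrast, involves only eigenvalues, and for ordinary differential equations in the plane it does extend to nonlinear maps. If $F\in C^1(\R^2;\R^2)$, $F(0)=0$, and $DF(z)$ satisfies \eqref{lin} for every $z$, then all solutions of $\dot z=-F(z)$ tend to $0$. This was conjectured by Markus and Yamabe \cite{MY} and proved by Fessler, Glutsyuk and Gutierrez \cite{Fe,Gl,Gu}. Likewise, the scalar equation $u_{tt}-\Delta u+F(u_t)=0$ is exponentially stable if $F(0)=0$ and $F'$ lies between two positive constants \cite{Kom}. This leads to the question: is there a Markus--Yamabe theorem for two waves coupled by velocities?

Let $\Omega\subset\R^d$ be a bounded domain with $C^\infty$ boundary, and consider
\begin{equation}\label{wave}
\begin{cases}
U_{tt}-\Delta U+F(U_t)=0&\text{in }\Omega\times(0,+\infty),\\
U=0&\text{on }\pa\Omega\times(0,+\infty),\\
(U,U_t)(0)=(U^0,U^1)&\text{in }\Omega,
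\end{cases}
\end{equation}
with data in the real Hilbert space $\HH=H_0^1(\Omega)^2\times L^2(\Omega)^2$. We make the most favorable spectral assumption, namely that the eigenvalues of $DF$ do not vary at all. Let $\FF(\tau,\delta)$ be the set of $F\in C^\infty(\R^2;\R^2)$ such that
\[
F(0)=0,\qquad \sup|DF|<+\infty,\qquad \operatorname{tr}DF\equiv\tau,\qquad \det DF\equiv\delta .
\]

\begin{defn}
The energy of a solution is $E(t)=\frac12\int_\Omega|U_t|^2+|\nabla U|^2\,dx$. We call System \eqref{wave} exponentially stable if, for some $M,\omega>0$, every solution satisfies $E(t)\le Me^{-\omega t}E(0)$ for $t\ge0$.
\end{defn}

Our main results are the following two theorems.

\begin{thm}\label{thm1}
Let $d\ge2$ and $\tau,\delta\in\R$. System \eqref{wave} is exponentially stable for every $F\in\FF(\tau,\delta)$ if and only if
\begin{equation}\label{cond}
\tau>0,\qquad 4\delta\ge\tau^2,
\end{equation}
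that is, the two eigenvalues have the same real part and it is positive.
\end{thm}

\begin{thm}\label{thm2}
Let $0<\lambda_1<\lambda_2$ and $\sigma>0$. There is an odd map $F\in\FF(\lambda_1+\lambda_2,\lambda_1\lambda_2)$, linear near $0$, with the following property. For every $d\ge2$ and every smooth bounded domain $\Omega\subset\R^d$, the initial data for which
\begin{equation}\label{growth}
\limsup_{t\to+\infty}e^{-\sigma t}E(t)=+\infty
\end{equation}
form a dense $G_\delta$ subset of $\HH$.
\end{thm}

\begin{rem}
In Theorem \ref{thm2}, each frozen system $U_{tt}-\Delta U+DF(z)U_t=0$ is linearly equivalent to the same pair of uncoupled damped wave equations. Our example also satisfies $\lambda_1<\pa_iF_i<\lambda_2$ for $i=1,2$, so each equation is monotonically damped in its own velocity. Both theorems need $d\ge2$, see Theorem \ref{thm3}.
\end{rem}

The sufficiency of \eqref{cond} follows quickly from classical rigidity theorems for the Monge--Amp\`ere equation \cite{Jor,HN}. Planar maps with constant Jacobian eigenvalues were studied by Campbell \cite{Cam} and by Chamberland \cite{Cha}, who showed that rigidity fails for distinct real eigenvalues. The new part is the instability. Its algebraic source is familiar from cooperative systems with time-dependent coefficients \cite{Mie}: an average of stable matrices can be unstable. We show that waves of high frequency perform such an average by themselves. For $d\ge2$ and suitable Gaussian data, $F$ may be replaced by the Gaussian mean of $DF$, with an error that vanishes at high frequency. This replacement is the statistical linearization used as an approximation in random vibration theory \cite{RS}.

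The paper is arranged as follows. Section 2 reduces $F$ to three canonical forms and deduces Theorem \ref{thm1} from Theorem \ref{thm2}. Section 3 proves Theorem \ref{thm2}. Section 4 treats the one dimensional case, and the Appendix collects the classical tools.

\section{Preliminaries}

Bold letters denote states, $\bU=(U,U_t)$. We write $\|\cdot\|$ both for the $L^2$ norm of a function and for the norm of a state, $\|\bU\|^2=\|\nabla U\|^2+\|U_t\|^2=2E$. Let $\Box=\pa_t^2-\Delta$, let $S_0(t)=e^{t\mathcal A_0}$ be the unitary group of the undamped Dirichlet problem, and put
\[
\II R(t)=\int_0^tS_0(t-s)(0,R(s))\,ds .
\]
Then \eqref{wave} reads $\bU=S_0\bU(0)-\II F(U_t)$. Picard iteration and Gronwall's lemma give

\begin{prop}\label{wp}
Let $F$ be $L$-Lipschitz with $F(0)=0$. For data in $\HH$, System \eqref{wave} has a unique solution $\bU\in C^0([0,+\infty);\HH)$. The Picard iterates converge to it uniformly for bounded times and bounded data. If $V$ solves the Dirichlet problem for $\Box V+F(V_t)=R$, then
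\begin{equation}\label{gron}
\sup_{[0,T]}\|\bU-\bV\|\le e^{LT}\Big(\|\bU(0)-\bV(0)\|+\sup_{[0,T]}\|\II R\|\Big).
\end{equation}
The same holds if $\R^2$ is replaced by a separable Hilbert space.
\end{prop}

Let $0<\lambda_1<\lambda_2$, $\tau=\lambda_1+\lambda_2$ and $k=\lambda_2-\lambda_1$. Call $f:\R\to\R$ \emph{admissible} if it is increasing and bi-Lipschitz and $f(0)=0$. For admissible $f,g$, each $z\in\R^2$ has unique coordinates $(s,r)$ such that
\begin{equation}\label{coord}
z=(s,f(s))+(-r,g(r)).
\end{equation}
Indeed, $s$ solves $f(s)+g(s-z_1)=z_2$. Thus $s$ is a Lipschitz function of $z$, increasing in both $z_1$ and $z_2$. Put $A(z)=(s,f(s))$ and
\begin{equation}\label{Ffg}
F_{f,g}(z)=\lambda_1(s,f(s))+\lambda_2(-r,g(r))=\lambda_2z-kA(z).
\end{equation}
This map is Lipschitz, and it is odd if $f,g$ are odd. If $f,g$ are smooth, then $DF_{f,g}$ has the eigenvectors $(1,f'(s))$ and $(-1,g'(r))$ with eigenvalues $\lambda_1$ and $\lambda_2$, so $F_{f,g}\in\FF(\tau,\lambda_1\lambda_2)$. The diagonal entries of $DA$ are $g'/(f'+g')$ and $f'/(f'+g')$, so those of $DF_{f,g}$ lie in $(\lambda_1,\lambda_2)$. Formula \eqref{Ffg} is a version of the classical representation of solutions of $\det D^2\psi=-1$ by two plane curves (see e.g.\ \cite{CTS}).

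\begin{lem}\label{canon}
Let $\tau,\delta>0$, $a=\tau/2$ and $F\in\FF(\tau,\delta)$. There is an invertible matrix $P$ such that $\tilde F(z)=P^{-1}F(Pz)$ has one of the following forms:

i) $\tilde F(z)=(az_1+bz_2,\,-bz_1+az_2)$, if $4\delta>\tau^2$;

ii) $\tilde F(z)=(az_1,\,g(z_1)+az_2)$ with $g(0)=0$ and $|g'|\le a$, if $4\delta=\tau^2$;

iii) $\tilde F=F_{f,g}$ with $f,g$ smooth and admissible, if $4\delta<\tau^2$. Here $f,g$ are odd if $F$ is odd.
\end{lem}

\begin{proof}
The field $F(z)-az$ is divergence free. Hence it equals $(\pa_2\psi,-\pa_1\psi)$, where $\det D^2\psi=\delta-a^2$. We apply Lemma \ref{MA}. In Case i), $F$ is linear and we take its real Jordan form. In Case ii), a rotation gives the stated form with $g'$ bounded, and rescaling $z_2$ gives $|g'|\le a$.

In Case iii), put $A=(\lambda_2z-F)/k$. Then $DA$ is a projection of rank one. Let $e_1,e_2$ be smooth unit vector fields spanning its range and its kernel. By the constant rank theorem, locally $A=c\circ\varphi$ with $c$ a regular curve and $\varphi$ a scalar submersion. Since $e_1$ is parallel to $c'(\varphi)$ and $\pa_{e_2}\varphi=0$, we get $\pa_{e_2}e_1=0$. The same argument for $z-A$ gives $\pa_{e_1}e_2=0$.

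The two complete flows therefore commute. They define an action of $\R^2$ whose orbits are open, so there is only one orbit. If $\alpha,\beta$ are the integral curves of $e_1,e_2$ through $0$, the orbit map is $(s,r)\mapsto\alpha(s)+\beta(r)$, and differentiation shows that $A(\alpha(s)+\beta(r))=\alpha(s)$. As $DA$ is bounded, the angle between the lines $\R\alpha'(s)$ and $\R\beta'(r)$ is bounded below, uniformly in $s$ and $r$. These lines thus fill two arcs of the projective line at positive distance from each other. Choose one coordinate axis in each of the two gaps, oriented so that $\alpha$ has positive slope. Then $\alpha,\beta$ can be reparametrized as in \eqref{coord}. If $F$ is odd, the curves $\alpha(\R)=\{A(z)=z\}$ and $\beta(\R)=\{A(z)=0\}$ are symmetric about $0$.
\end{proof}

The change of unknown $U=P\tilde U$ replaces $F$ by $\tilde F$, and $E$ by an equivalent energy.

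\begin{lem}\label{suff}
In Cases i) and ii), System \eqref{wave} is exponentially stable, for any $d\ge1$.
\end{lem}

\begin{proof}
We may take $F=\tilde F$, so that $z\cdot F(z)\ge\frac a2|z|^2$. For small $\eps>0$, the quantity $E_\eps=E+\eps\int_\Omega U\cdot U_t\,dx$ is equivalent to $E$, and Poincar\'e's inequality gives
\[
E_\eps'\le-\tfrac a2\|U_t\|^2+\eps\big(\|U_t\|^2-\|\nabla U\|^2+L\|U\|\|U_t\|\big)\le-cE_\eps
\]
with $c>0$.
\end{proof}

If $\tau\le0$ or $\delta\le0$, the linear members of $\FF(\tau,\delta)$ are not exponentially stable, by \cite[Theorem 1.1]{CW}. The only remaining case is $\tau>0$, $0<4\delta<\tau^2$. Hence Theorem \ref{thm1} follows from Theorem \ref{thm2}.

\section{Proof of Theorem \ref{thm2}}

\subsection{Construction of the coupling}

In this subsection, we construct a self-similar coupling that amplifies the covariance of every positively correlated Gaussian pair. The key is to take for $f$ a staircase with very long steps.

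Let $\Lambda>4$. Choose a smooth function $f_*$ on $[1,\Lambda]$ with positive derivative, equal to $s$ near both endpoints, and with $f_*(\Lambda/2)=2$. Extend it to an odd admissible function satisfying
\begin{equation}\label{stair}
f_*(\Lambda s)=\Lambda f_*(s),\qquad f_*(1)=1,\qquad f_*(\Lambda/2)=2 .
\end{equation}
Let $f(s)=s$ for $|s|\le1$ and $f(s)=f_*(s)$ otherwise. Then $f$ is smooth, odd and admissible. We set
\[
F=F_{f,f},\qquad F^*=F_{f_*,f_*}.
\]
The map $F$ is the one of Theorem \ref{thm2}. The map $F^*$ is odd and Lipschitz. By \eqref{stair} and $|f-f_*|\le1$,
\begin{equation}\label{close}
F^*(\Lambda z)=\Lambda F^*(z),\qquad \sup|F-F^*|<+\infty .
\end{equation}

\begin{lem}\label{gauss}
If $\Lambda$ is large enough, depending only on $\lambda_1,\lambda_2,\sigma$, then every centered Gaussian vector $Z$ in $\R^2$, degenerate or not, satisfies
\begin{equation}\label{key}
-\EE\big[Z_1F_2^*(Z)+Z_2F_1^*(Z)\big]\ge4\sigma\,\EE[Z_1Z_2].
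\end{equation}
\end{lem}

\begin{proof}
Expanding \eqref{coord} and \eqref{Ffg} gives
\[
z_1F_2^*+z_2F_1^*=\tau z_1z_2-k\Phi(z),\qquad \Phi(z)=sf_*(s)+rf_*(r)\ge0 .
\]
So we must prove $\EE\Phi(Z)\ge K\EE[Z_1Z_2]$ with $K=(\tau+4\sigma)/k$. Suppose that this fails. Then $Z_1,Z_2$ have standard deviations $X,Y>0$ and correlation $\varrho>0$, and $\EE\Phi(Z)<KXY$.

In law, $Z=(X\gamma_1,\,Y(\varrho\gamma_1+\sqrt{1-\varrho^2}\gamma_2))$ with independent standard normal $\gamma_1,\gamma_2$. Since $\varrho+\sqrt{1-\varrho^2}\ge1$, for each $a>0$ the event $\{Z_1\ge2aX,\ Z_2\ge2aY\}$ has probability at least $q(a)=\mathbb P(\gamma_1\ge2a)^2$.

When $z_1,z_2\ge0$, \eqref{coord} gives $s\ge|r|$, so that $z_1\le2s$ and $z_2\le2f_*(s)$. On the above event we therefore have $s\ge aX$ and $f_*(s)\ge aY$, and
\[
\Phi(Z)\ge\max\{aXf_*(aX),\ aYf_*^{-1}(aY)\}.
\]
With $\eta(a)=K/(aq(a))$, it follows that
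\begin{equation}\label{two}
f_*(aX)<\eta(a)Y,\qquad aY<f_*(\eta(a)X)\qquad\text{for all }a>0 .
\end{equation}
These inequalities are invariant under $(X,Y)\mapsto(\Lambda X,\Lambda Y)$, so we may assume $1/2<\eta(1)X\le\Lambda/2$. The numbers $c_1=\eta(2\eta(1))$, $c_2=\eta(2c_1)$ and $c_3=\eta(2c_2)$ depend only on $K$. From \eqref{stair} and \eqref{two} we obtain successively
\[
Y<f_*(\eta(1)X)\le2,\qquad 1<f_*(2\eta(1)X)<c_1Y,\qquad 2<2c_1Y<f_*(c_2X).
\]
The last inequality forces $c_2X>\Lambda/2$. Hence $\Lambda=f_*(\Lambda)<f_*(2c_2X)<c_3Y<2c_3$, which is false for large $\Lambda$.
\end{proof}

From now on $\Lambda$ is fixed as in Lemma \ref{gauss}.

\subsection{Gaussian solutions}

In this subsection, we show that a random superposition of many waves stays nearly Gaussian, so that \eqref{key} can be applied. This is where $d\ge2$ is used.

Fix $T,c_0,C_0>0$. For each small $h>0$, let $\bW^1,\dots,\bW^m\in C_c^\infty(\Omega)^4$ be orthonormal in $\HH$, with
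\begin{equation}\label{family}
m\ge c_0h^{-d},\qquad \|\mathcal A_0\bW^j\|\le C_0/h .
\end{equation}
Let $\gamma_1,\dots,\gamma_m$ be independent standard normal variables. Let $\GG$ be their span in $L^2(\mathbb P)$, and let $\Pi$ be the orthogonal projection onto $\GG$, acting on each component of a vector. We write $\nn{\cdot}=(\EE\|\cdot\|^2)^{1/2}$. Consider the Dirichlet problems
\[
\Box U+F^*(U_t)=0,\qquad \Box V+\Pi F^*(V_t)=0,\qquad \bU(0)=\bV(0)=m^{-1/2}\sum_{j=1}^m\gamma_j\bW^j .
\]
If $L$ is the Lipschitz constant of $F^*$, then $\Pi F^*$ is $L$-Lipschitz on $\GG^2$. By Proposition \ref{wp}, $V$ exists, takes values in $\GG^2$, and satisfies $\nn{\bV(t)}\le e^{Lt}$. In particular $Z=V_t$ is a centered Gaussian vector at almost every point.

\begin{prop}\label{closure}
Let $d\ge2$. As $h\to0$,
\[
\sup_{[0,T]}\nn{V}\to0,\qquad \sup_{[0,T]}\nn{\bU-\bV}\to0 .
\]
\end{prop}

\begin{proof}
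All constants below are independent of $h$ and of $t\in[0,T]$. Let $(\varphi_j)$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\mu_1\le\mu_2\le\cdots$.

\emph{Step 1. Two bounds for $V$.} For $\gamma\in\GG$, put $V^\gamma=\EE[\gamma V]$, so that $\Box V^\gamma=-\EE[\gamma F^*(Z)]$. For a smooth Lipschitz map $H$, Gaussian integration by parts gives $\EE[\gamma H(Z)]=\EE[DH(Z)]\,\EE[\gamma Z]$. Mollifying $F^*$ and passing to the limit, we get $|\Box V^\gamma|\le L|V_t^\gamma|$. By orthonormality, $\|\bV^\gamma(0)\|=m^{-1/2}\|\gamma\|_{L^2(\mathbb P)}$. Hence
\begin{equation}\label{bessel}
\|\bV^\gamma(t)\|+\|\Box V^\gamma(t)\|\le Ch^{d/2}\|\gamma\|_{L^2(\mathbb P)} .
\end{equation}
Let $\varphi\in L^2(\Omega)$ and $\gamma=\langle Z_i(t),\varphi\rangle$. Then $\EE\gamma^2=\langle\pa_tV_i^\gamma(t),\varphi\rangle$, and the same identity holds with $V$ in place of $Z=V_t$. So \eqref{bessel} yields
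\begin{equation}\label{dual}
\EE|\langle Z(t),\varphi\rangle|^2+\EE|\langle V(t),\varphi\rangle|^2\le Ch^d\|\varphi\|^2 .
\end{equation}
Consequently $\nn{V(t)}^2\le CNh^d+C/\mu_N$ for every $N$, which proves the first assertion.

The equation for $V$ is autonomous. By \eqref{gron} and \eqref{family}, for $0<s<1$,
\[
\nn{\bV(t+s)-\bV(t)}\le C\nn{\bV(s)-\bV(0)}\le Cs/h .
\]
Letting $s\to0$, we find that $Z(t)$ belongs to $H_0^1(\Omega;\GG^2)$ and
\begin{equation}\label{freq}
\nn{\nabla Z(t)}\le C/h .
\end{equation}

\emph{Step 2. Regularization of the remainder.} We have $\Box V+F^*(V_t)=R$ with $R=(I-\Pi)F^*(Z)$. By \eqref{gron}, applied with values in $L^2(\mathbb P)^2$, it suffices to prove $\sup_{[0,T]}\nn{\II R}\to0$.

Fix $\eps\in(0,1)$. Let $H$ be the convolution of $F^*$ with an even mollifier of width $\eps$. It is odd and $L$-Lipschitz, and $|H-F^*|\le L\eps$. Extend $Z$ by zero and put $\tilde Z=\rho_{\eps h}*Z$, with the spatial mollifier of Lemma \ref{disp}. By \eqref{freq} and \eqref{dual},
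\begin{equation}\label{moll}
\nn{\tilde Z(t)-Z(t)}\le C\eps,\qquad \EE|\tilde Z(t,x)|^2\le C\eps^{-d}.
\end{equation}
Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ outside a subset of $\Omega$ of measure at most $\eps^{d+2}$. Set $\tilde R=\chi\,(I-\Pi)H(\tilde Z)$. Then
\[
\nn{R(t)-\tilde R(t)}\le C\eps,\qquad \nn{\nabla\tilde R(t)}\le C/h+C_\eps,
\]
where $C$ does not depend on $\eps$.

Let $P_N$ be the projection onto those $\varphi_1,\dots,\varphi_N$ for which $\mu_j\le(\eps h)^{-2}$. Weyl's law gives $N\le C_\eps h^{-d}$. Since $\nn{(I-P_N)\tilde R}\le\eps h\nn{\nabla\tilde R}$, we have
\begin{equation}\label{split}
\nn{\II R(t)}\le\nn{\II P_N\tilde R(t)}+C\eps+C_\eps h .
\end{equation}
Put $\Gamma(s,x;s',x')=\EE[\tilde R(s,x)\cdot\tilde R(s',x')]$ and $\Omega_T=(0,T)\times\Omega$. The functions $\varphi_j\otimes\varphi_j$ are orthonormal, so the Cauchy--Schwarz and Bessel inequalities give
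\begin{equation}\label{trace}
\begin{split}
\nn{\II P_N\tilde R(t)}^2&=\sum_{j\le N}\EE\Big|\int_0^te^{\mathrm i\sqrt{\mu_j}s}\langle\tilde R(s),\varphi_j\rangle\,ds\Big|^2\\
&\le\int_0^T\!\!\int_0^T\sum_{j\le N}\big|\langle\Gamma(s,\cdot\,;s',\cdot),\varphi_j\otimes\varphi_j\rangle\big|\,ds\,ds'\\
&\le T\sqrt N\,\|\Gamma\|_{L^2(\Omega_T\times\Omega_T)} .
\end{split}
\end{equation}

\emph{Step 3. Dispersion.} Fix $(s',x')\in\Omega_T$, and let $\mathcal K(s,x)=\EE[\tilde Z(s,x)\otimes\tilde Z(s',x')]$. By Lemma \ref{price},
\[
|\Gamma(s,x;s',x')|\le C_\eps\,\chi(x)\,|\mathcal K(s,x)|^2 .
\]
The $j$-th column of $\mathcal K$ is $\rho_{\eps h}*V_t^\gamma$ with $\gamma=\tilde Z_j(s',x')$, and $\|\gamma\|_{L^2(\mathbb P)}\le C_\eps$ by \eqref{moll}. Thus \eqref{bessel} gives $\|\mathcal K(s,\cdot)\|^2\le C_\eps h^d$.

Take $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}\chi$. By \eqref{bessel}, the energy norm of $\chi_1V^\gamma$ and the $L^2$ norm of $\Box(\chi_1V^\gamma)$ are at most $C_\eps h^{d/2}$. Lemma \ref{disp}, applied to $\chi_1V^\gamma$ on $\R^d$, shows that
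\[
\int_0^T\sup_{x\in\operatorname{supp}\chi}|\mathcal K(s,x)|^2\,ds\to0\qquad(h\to0),
\]
uniformly in $(s',x')$. Therefore $\int_{\Omega_T}\chi^2|\mathcal K|^4=o(h^d)$ uniformly, and $\|\Gamma\|_{L^2}=o(h^{d/2})$. The right side of \eqref{trace} tends to $0$. We conclude by letting first $h$ and then $\eps$ tend to $0$ in \eqref{split}.
\end{proof}

\begin{cor}\label{amplify}
Let $d\ge2$, and suppose that in each $\bW^j$ the data for $u$ and for $v$ coincide. For small $h$, there is a nonzero solution of the Dirichlet problem for $\Box W+F^*(W_t)=0$ with
\[
\bW(0)\in\operatorname{span}\{\bW^j\},\qquad \|\bW(T)\|\ge\tfrac12e^{\sigma T}\|\bW(0)\| .
\]
\end{cor}

\begin{proof}
Write $V=(u,v)$ and set
\[
\mathcal Q=\EE\int_\Omega u_tv_t+\nabla u\cdot\nabla v\,dx,\qquad \mathcal P=\EE\int_\Omega uv_t\,dx .
\]
The projection $\Pi$ can be dropped in a pairing with an element of $\GG$. Multiplying the $u$-equation by $v_t$ and the $v$-equation by $u_t$, we get from \eqref{key}
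\[
\mathcal Q'=-\int_\Omega\EE\big[Z_2F_1^*(Z)+Z_1F_2^*(Z)\big]dx\ge4\sigma\,\EE\int_\Omega u_tv_t\,dx .
\]
Multiplying the $v$-equation by $u$ gives
\[
2\,\EE\int_\Omega u_tv_t\,dx=\mathcal Q+\mathcal P'+\EE\int_\Omega uF_2^*(Z)\,dx .
\]
By Proposition \ref{closure}, both $\mathcal P$ and the last term tend to $0$ uniformly on $[0,T]$. Hence
\[
(\mathcal Q-2\sigma\mathcal P)'\ge2\sigma(\mathcal Q-2\sigma\mathcal P)-o(1).
\]
Since $2\mathcal Q(0)=\nn{\bV(0)}^2=1$, we obtain $\nn{\bV(T)}^2\ge2\mathcal Q(T)\ge e^{2\sigma T}-o(1)$. By Proposition \ref{closure} again, $\EE\|\bU(T)\|^2>\frac14e^{2\sigma T}\EE\|\bU(0)\|^2$ for small $h$. Some realization of $U$ satisfies the same strict inequality.
\end{proof}

\subsection{Concentration on a ray}

In this subsection, we confine the growing solutions to a set of small measure. This will allow us to add them to an arbitrary solution of \eqref{wave}.

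By Lemma \ref{rays} i), there is a unit speed billiard trajectory $y(t)$, $t\ge0$, with $y(0)\in\Omega$, which meets $\pa\Omega$ only transversally and at a discrete set of times. We fix it, and we fix $T>0$.

Let $t_0$ be a time with $y(t_0)\in\Omega$, and let $\xi=\dot y(t_0)$. A bounded sequence $(w_n^0,w_n^1)$ in $H_0^1\times L^2$ is called \emph{focused at time $t_0$} if
\[
\|\nabla w_n^0+\xi w_n^1\|+\big\||x-y(t_0)|\,w_n^1\big\|\to0 .
\]
Its energy outside any neighborhood of $y(t_0)$ then tends to $0$. Hence $w_n^0\to0$ weakly in $H_0^1$ and strongly in $L^2$. A bounded sequence $R_n$ in $L^2(\Omega_T)$ is said to be \emph{carried by $y$} if $|x-y(t)|R_n\to0$ in $L^2(\Omega_T)$. For vectors, both notions are understood componentwise.

\begin{lem}\label{carry}
Let $w_n$ solve the Dirichlet problem for $\Box w_n=R_n$. If the initial data are focused at time $0$ and $R_n$ is carried by $y$, then $\pa_tw_n$ is carried by $y$.
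\end{lem}

\begin{proof}
By linearity it is enough to treat two cases.

$\bullet$ Case 1. $R_n=0$, and the data are given and focused at some time $t_0\in[0,T)$. We prove the conclusion on $(t_0,T)$.

Fix $\eps>0$. Take $\chi_0,\chi_1\in C_c^\infty(\Omega)$ with $\chi_0=1$ near $y(t_0)$ and $\chi_1=1$ near $\operatorname{supp}\chi_0$. Let $p(\zeta)$ be a smooth, real, even symbol of order $0$. We require that it vanish near $0$ and outside a double cone around $\pm\xi$, and that it equal $1$ for large $\zeta$ in a smaller such cone. Put $\nu(\zeta)=|\zeta|\operatorname{sgn}(\xi\cdot\zeta)$. For $w^0\in H_0^1$, the function
\[
\tilde w(t)=e^{-\mathrm i(t-t_0)\nu(D)}p(D)\chi_0w^0
\]
solves the wave equation on $\R^d$. Its singularities leave $\operatorname{supp}\chi_0$ with the velocities $\nabla\nu(\zeta)$, $\zeta\in\operatorname{supp}p$, which are close to $\xi$.

Let $\mathcal Tw^0$ be the free Dirichlet solution with data $\chi_1(\tilde w,\tilde w_t)(t_0)$ at time $t_0$. By pseudolocality, $\mathcal Tw^0-\tilde w$ is smooth for $t$ near $t_0$. Transversal trajectories depend continuously on their initial conditions. So if $\operatorname{supp}\chi_0$ and the cone are small enough, Lemma \ref{rays} ii) shows that $\mathcal Tw^0$ is smooth up to the boundary where $|x-y(t)|>\eps/2$ and $t_0\le t\le T$.

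Let $\vartheta(t,x)$ be a Lipschitz function equal to $0$ for $|x-y(t)|\le\eps$ and to $1$ for $|x-y(t)|\ge2\eps$. By the closed graph theorem, $w^0\mapsto\vartheta\,\pa_t\mathcal Tw^0$ is bounded from $H_0^1$ to $H^1((t_0,T)\times\Omega)$. It is therefore compact into $L^2$, and $\vartheta\,\pa_t\mathcal Tw_n^0\to0$ in $L^2$.

With $\zeta_\perp=\zeta-(\xi\cdot\zeta)\xi$, we have
\[
|\zeta|\,|1-p(\zeta)|+|\nu(\zeta)p(\zeta)-\xi\cdot\zeta|\le C(1+|\zeta_\perp|).
\]
For focused data, $w_n^0$, $\nabla_\perp w_n^0$ and $w_n^1+\xi\cdot\nabla w_n^0$ tend to $0$ in $L^2$, and $(1-\chi_0)w_n^0\to0$ in $H^1$. Hence $\mathcal Tw_n^0-w_n\to0$ in energy. As $\eps$ is arbitrary, Case 1 follows.

$\bullet$ Case 2. The initial data vanish.

Setting $R_n$ to zero on a set of times of measure $\eps$ changes the solution by $O(\sqrt\eps)$ in the energy norm. We can thus remove a neighborhood of the reflection times. By linearity, we may then assume that $R_n$ vanishes outside an interval $[t_1,t_2]$ on which $y(t)\in\Omega$ and $\dot y=\xi$.

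Let $w=\tilde w_n$ solve $\Box w=R_n$ on $[t_1,t_2]\times\R^d$, with zero data and with $R_n$ extended by zero. Its energy and support are bounded uniformly in $n$. Put
\[
e=\tfrac12(w_t^2+|\nabla w|^2),\qquad J=\nabla w+\xi w_t,\qquad S=e\,\xi+w_t\nabla w .
\]
Then $\xi\cdot S=\frac12|J|^2$. Moreover $S=w_tJ+\frac12\big(J\cdot(\nabla w-\xi w_t)\big)\xi$, so $|S|\le C|J|\sqrt e$. For a locally Lipschitz weight $\theta=\theta(x-y(t))$, the energy and momentum identities give
\begin{equation}\label{em}
\frac d{dt}\int\theta e=-\int\nabla\theta\cdot S+\int\theta R_nw_t,\qquad \frac d{dt}\,\frac12\|J\|^2=\int R_n\,\xi\cdot J .
\end{equation}

First take for $\theta(x)$ the truncation of $\xi\cdot x$ to $[-\eps,\eps]$, in the manner of Alinhac's ghost weight \cite{Ali}. This gives $\iint_{|x-y(t)|<\eps}|J|^2\le C\eps$. Since $R_n$ is carried by $y$, we get $\iint|R_n||J|\le C\sqrt\eps+o(1)$ for every $\eps$. The second identity in \eqref{em} then shows that $\sup_t\|J\|\to0$. Next take $\theta(x)=|x|^2$, which yields $\sup_t\int|x-y(t)|^2e\to0$. As above, this implies $\sup_t\|\tilde w_n\|\to0$.

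Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $y([t_1,t_2])$. Then $\Box(\chi\tilde w_n)-R_n\to0$ in $L^2$, so $w_n-\chi\tilde w_n\to0$ in energy, uniformly on $[t_1,t_2]$. This proves the conclusion up to time $t_2$ and shows that $(w_n,\pa_tw_n)(t_2)$ is focused at time $t_2$. Case 1 covers the later times.
\end{proof}

\begin{prop}\label{seed}
Let $d\ge2$ and $\eps,T>0$. There are solutions $W_n$ of the Dirichlet problem for $\Box W_n+F^*(\pa_tW_n)=0$ such that
\[
\|\bW_n(0)\|\le\eps,\qquad \|\bW_n(T)\|\ge\frac{\eps}{2\Lambda}e^{\sigma T},\qquad \pa_tW_n\to0\ \text{ in measure on }\Omega_T .
\]
\end{prop}

\begin{proof}
Let $\xi=\dot y(0)$, and let $n$ be so large that $B(y(0),1/n)\subset\Omega$. Choose $0\ne\psi\in C_c^\infty((0,1)^d)$ with $\|\nabla_\perp\psi\|\le\|\nabla\psi\|/n$. A bump function times $\cos(N\xi\cdot x)$ will do if $N$ is large.

Consider the functions $\psi_j(x)=\psi(x/h-j)$, $j\in\mathbb Z^d$, that are supported in $B(y(0),1/n)$. Let $\bW^j$ be the normalization of the state in which both $u$ and $v$ have the data $(\psi_j,-\xi\cdot\nabla\psi_j)$. These states have disjoint supports, and they satisfy \eqref{family} with constants depending on $n$ but not on $h$. For $h$ small, Corollary \ref{amplify} provides a solution $W_n$. By \eqref{close}, we may multiply it by an integer power of $\Lambda$ so that $\eps/\Lambda\le\|\bW_n(0)\|\le\eps$.

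By the choice of $\psi$ and the disjointness of the supports, the sequence $\bW_n(0)$ is focused at time $0$. Since $|F^*(z)|\le L|z|$, Lemma \ref{carry} shows by induction that the velocity of each Picard iterate is carried by $y$. The iterates converge uniformly in $n$. Hence $\pa_tW_n$ is carried by $y$, and so it tends to $0$ in measure.
\end{proof}

\subsection{Category argument}

We return to System \eqref{wave} with the smooth map $F$. For $N\ge1$, let $\mathcal O_N$ be the set of data such that $E(t)>Ne^{\sigma t}$ for some $t>N$. It is open by \eqref{gron}, and \eqref{growth} holds exactly on $\bigcap_N\mathcal O_N$. By Baire's theorem, it remains to show that each $\mathcal O_N$ is dense.

Let $U$ be any solution and let $\eps>0$. Choose $T>N$ with $\eps^2e^{\sigma T}>50\Lambda^2N$, and take $W_n$ from Proposition \ref{seed}. The sum $U+W_n$ solves \eqref{wave} with the source term
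\[
R_n=F(U_t+\pa_tW_n)-F(U_t)-F^*(\pa_tW_n).
\]
The Lipschitz bounds and \eqref{close} give
\[
|R_n|\le C\min\{|\pa_tW_n|,\ 1+|U_t|\}.
\]
By dominated convergence, $R_n\to0$ in $L^2(\Omega_T)$.

Let $U_n$ be the solution of \eqref{wave} with data $\bU(0)+\bW_n(0)$. By \eqref{gron}, $\bU_n(T)-\bU(T)-\bW_n(T)\to0$. For large $n$, one of $\bU_n(T)$ and $\bU(T)$ therefore has norm at least $\eps e^{\sigma T}/(5\Lambda)$, and so has energy greater than $Ne^{\sigma T}$. Thus $\mathcal O_N$ contains a point within distance $\eps$ of $\bU(0)$. Theorem \ref{thm2} is proved. \qed

\section{Extension and Remarks}

In one dimension there is no dispersion, and the answer changes. In this section $\Omega=(0,\ell)$ and $0<\lambda_1<\lambda_2$. Since $F$ will be odd, we identify solutions with their odd $2\ell$-periodic extensions.

\begin{thm}\label{thm3}
If $\lambda_2<2\lambda_1$ and $\ell<2(2\lambda_1-\lambda_2)/\lambda_2^2$, then System \eqref{wave} on $(0,\ell)$ is exponentially stable for every odd $F\in\FF(\lambda_1+\lambda_2,\lambda_1\lambda_2)$.
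\end{thm}

\begin{proof}
By Lemma \ref{canon}, we may take $F=F_{f,g}$ with $f,g$ odd and $M_0^{-1}\le f',g'\le M_0$. Put
\[
\mathcal N(z)=\max\{|z_1|,f^{-1}(|z_2|)\},\qquad Q_a=\{\mathcal N\le a\}=[-a,a]\times[-f(a),f(a)].
\]
The function $\mathcal N$ is Lipschitz and comparable to $|z|$. The map $A$ is increasing in each variable and fixes $\pm(a,f(a))$. Together with the bounds on $f'$, this gives
\begin{equation}\label{box}
A(Q_a)\subset Q_a,\qquad (1-\theta)Q_a\subset Q_{(1-\theta/M_0^2)a}\quad(0\le\theta\le1).
\end{equation}

By \eqref{gron}, it suffices to find $T_0$ such that every solution satisfies $E(t)\le\frac12\max_{[t-T_0,t]}E$ for $t\ge T_0$. If there is none, there are solutions $U_n$ on $[-n,0]$ with $E_n\le1$ and $E_n(0)>1/2$. This normalization replaces $f,g$ by $f(c\,\cdot)/c$, $g(c\,\cdot)/c$. So $A$, $\mathcal N$ and $Q_a$ now depend on $n$, but $M_0$ and the constants below do not. Consider the property
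\begin{equation}\label{Pa}
\|\operatorname{dist}(\pa_tU_n(t),Q_a)\|\to0\quad\text{for every }t\le0 .
\end{equation}

\emph{Step 1. Property \eqref{Pa} holds for some $a$.} The functions $P^\pm=\frac12(\pa_t\pm\pa_x)U_n$ satisfy
\[
(\pa_t\mp\pa_x)P^\pm=-\tfrac12F(P^++P^-).
\]
For small $\eps>0$, \eqref{box} and convexity show that
\[
z-\eps F(z)=(1-\eps\lambda_2)z+\eps kA(z)\in(1-\eps\lambda_1)Q_{\mathcal N(z)} .
\]
Hence $\frac d{dt}\mathcal N(P^+)\le-c\mathcal N(P^+)+C|P^-|$ along almost every line $x+t=\text{const}$, with $c>0$. Integrating the equation for $P^-$ along its own characteristics and using $E_n\le1$, we see that $P^-$ is bounded in $L^2$ on each unit segment of such a line. Therefore
\[
|P^+(t,x)|\le Ce^{-c(t+n)}|P^+(-n,x+t+n)|+C .
\]
As $\pa_tU_n(t,x)=P^+(t,x)-P^+(t,-x)$, \eqref{Pa} holds for large $a$.

\emph{Step 2. A linear estimate.} Let $w$ solve the Dirichlet problem for $\Box w+\lambda_2w_t=kG$, with zero data and bounded $G$. Then $p=w_t+w_x$ is bounded on bounded time intervals, and
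\[
\big(\pa_t-\pa_x+\tfrac{\lambda_2}2\big)\big(p+\tfrac{\lambda_2}2w\big)=kG+\tfrac{\lambda_2^2}4w .
\]
It follows that $\|p\|_\infty\le\frac{2k}{\lambda_2}\|G\|_\infty+\lambda_2\|w\|_\infty$. By oddness, $|w_t|,|w_x|\le\|p\|_\infty$, and so $\|w\|_\infty\le\frac\ell2\|p\|_\infty$. Thus
\[
\|w_t\|_\infty\le\kappa\|G\|_\infty,\qquad \kappa=\frac{2k}{\lambda_2(1-\lambda_2\ell/2)} .
\]
The assumption on $\ell$ gives $0<\kappa<1$.

\emph{Step 3. Iteration.} Assume \eqref{Pa}, and let $\pi_a$ be the nearest point projection onto $Q_a$. We write
\[
\Box U_n+\lambda_2\pa_tU_n=kA(\pi_a\pa_tU_n)+R_n,
\]
where $\|R_n(t)\|$ is uniformly bounded and tends to $0$ for each $t$. The linear equation on the left is exponentially stable. So at each fixed time, the contributions of $R_n$ and of the data at time $-n$ tend to $0$ in energy. By \eqref{box} and Step 2, applied to each component, the remaining part has its velocity in $\kappa Q_a$.

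Hence \eqref{Pa} holds with $a$ replaced by $(1-(1-\kappa)/M_0^2)a$, and therefore for all $a>0$. This means that $\|\pa_tU_n(t)\|\to0$ for each $t\le0$. The same decomposition with $a=0$ now gives $E_n(0)\to0$, a contradiction.
\end{proof}

Even so, imposing \eqref{lin} on $DF$ does not ensure stability in one dimension.

\begin{thm}\label{thm4}
If $\lambda_2>3\lambda_1$, there is an odd $F\in\FF(\lambda_1+\lambda_2,\lambda_1\lambda_2)$ such that, for every $\ell>0$, System \eqref{wave} on $(0,\ell)$ has a nonzero Lipschitz solution that is periodic in time.
\end{thm}

\begin{proof}
Choose $\theta>0$ with $s_1=3+2\theta<\lambda_2/\lambda_1$. Put $s_2=3+3\theta$, $r_1=1$, $r_2=1+\theta$, and
\[
c=\frac{\lambda_1s_2+\lambda_2r_2}{\lambda_2-\lambda_1s_1}>1,\qquad b=\frac{4\lambda_1+c\tau}{k}>1 .
\]
Take smooth odd admissible $f,g$ with
\[
f(s_1)=g(r_1)=1,\qquad f(s_2)=b+4,\qquad g(r_2)=b,
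\]
and with $f'=1$ at $0,s_1,s_2$ and $g'=1$ at $0,r_1,r_2$. Let $F=F_{f,g}$ and $z_0=(2+2\theta,2)$. The points $z_0$ and $2z_0$ have the coordinates $(s_1,r_1)$ and $(s_2,-r_2)$. From \eqref{Ffg} we get
\begin{equation}\label{anti}
F(2z_0)+cF(z_0)=0 .
\end{equation}
Moreover, $DF$ takes the same invertible value $B$ at $0$, $\pm z_0$ and $\pm2z_0$.

We now use the method of averaging. Let $\mathbb T=\R/2\pi\mathbb Z$, and let $\mathcal X$ be the space of functions in $L^\infty(\mathbb T;\R^2)$ with mean zero. For $p_0\in\mathcal X$ and small $|\eps|$, the equation
\[
p(t,x)=p_0(x)-\frac\eps2\int_0^tF\big(p(t',x)-p(t',2t'-x)\big)\,dt'
\]
has a unique solution in $L^\infty((0,2\pi)\times\mathbb T)$, which is a $C^1$ function of $(\eps,p_0)$. The integrand has mean zero in $x$ because $F$ is odd. Let $\Psi(\eps,p_0)\in\mathcal X$ be the value of the integral at $t=2\pi$. Then
\[
\Psi(0,p_0)(x)=\int_{\mathbb T}F(p_0(x)-p_0(x'))\,dx' .
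\]
Let $p_*$ take the values $z_0,-z_0,0$ on three arcs with lengths in the ratio $1:1:c$. By \eqref{anti}, $\Psi(0,p_*)=0$, and the derivative of $\Psi(0,\cdot)$ at $p_*$ is $\varphi\mapsto2\pi B\varphi$. For every small $\eps$, the implicit function theorem gives $p_0\ne0$ with $\Psi(\eps,p_0)=0$. The corresponding $p$ extends to a solution that is $2\pi$-periodic in $t$.

Set $W(t,x)=\int_{t-x}^{t+x}p(t,x')\,dx'$. The oddness of $F$ gives $\int_{t-x}^{t+x}\pa_tp\,dx'=0$. Hence
\[
W_t=p(t,t+x)-p(t,t-x),\qquad W_t+W_x=2p(t,t+x),
\]
and so $\Box W+\eps F(W_t)=0$. The function $W$ is nonzero, Lipschitz and $2\pi$-periodic in $t$, and it vanishes for $x\in\pi\mathbb Z$. Finally take $\eps=\ell/(n\pi)$ with $n$ a large integer, and $U(t,x)=\eps W(t/\eps,x/\eps)$.
\end{proof}

\begin{rem}
Let $B$ be any matrix with distinct positive eigenvalues. After a linear change of unknown, the map in Theorem \ref{thm2} equals $Bz$ on a ball as large as we wish. Thus, for $d\ge2$, every such stable linear system can be made unstable by a change that affects only large velocities and preserves the Jacobian eigenvalues.
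\end{rem}

\begin{rem}[Scope of the results]
The Lipschitz constant of $F$ in Theorem \ref{thm2} depends on $\lambda_1,\lambda_2,\sigma$, and by \eqref{gron} it is necessarily at least $\sigma/2$. The data satisfying \eqref{growth} are generic in the energy space, and we do not claim that any of them is smooth. In one dimension, we leave open the ratios $2\le\lambda_2/\lambda_1\le3$, as well as long intervals when $1<\lambda_2/\lambda_1<2$.
\end{rem}

\appendix
\section{Appendix}

\begin{lem}\label{MA}
Let $\psi\in C^\infty(\R^2)$ satisfy $\det D^2\psi\equiv c$.

i) \cite{Jor} If $c>0$, then $\psi$ is a quadratic polynomial.

ii) \cite{HN} If $c=0$, the graph of $\psi$ is a cylinder. That is, $\psi(z)=\psi_0(z_1)+c'z_2$ after a rotation.
\end{lem}

\begin{lem}\label{rays}
Let $\Omega$ be a bounded domain with $C^\infty$ boundary.

i) \cite[Section 1.3]{SV} For almost every initial point and direction, the billiard trajectory exists for all times, meets $\pa\Omega$ only transversally, and does so finitely often in each bounded time interval.

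ii) \cite{MS}, \cite[Chapter 24]{Hor} Let $w$ be a finite energy solution of the Dirichlet problem for $\Box w=0$, whose data at time $t_0$ have compact support in $\Omega$. Then $w$ is smooth up to the boundary away from the generalized rays issued from its wave front set at $t=t_0$. Such a ray coincides with the billiard trajectory as long as the latter has only finitely many contacts with $\pa\Omega$, all of them transversal.
\end{lem}

The next lemma is a weak Strichartz estimate, proved by the usual $TT^*$ argument.

\begin{lem}\label{disp}
Let $d\ge2$ and $T>0$. Let $\rho\in C_c^\infty(\R^d)$ be nonnegative with integral $1$, and put $\rho_h=h^{-d}\rho(\cdot/h)$. There is a function $c(h)$, tending to $0$ as $h\to0$, such that every real function $w$ of finite energy on $[0,T]\times\R^d$ satisfies
\[
\|\rho_h*w_t\|_{L^2(0,T;L^\infty)}\le c(h)\,h^{-d/2}\big(\|\nabla w(0)\|+\|w_t(0)\|+\|\Box w\|_{L^1(0,T;L^2)}\big).
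\]
\end{lem}

\begin{proof}
By Duhamel's formula for $w_t+\mathrm i|D|w$, it suffices to bound $\mathcal S\varphi=\rho_h*e^{\mathrm it|D|}\varphi$ from $L^2$ to $L^2(0,T;L^\infty)$. The kernel of $\mathcal S\mathcal S^*$ is bounded by $h^{-d}\beta((t-s)/h)$, where
\[
\beta(t)=\sup_x\Big|\int e^{\mathrm ix\cdot\zeta+\mathrm it|\zeta|}\,|\hat\rho(\zeta)|^2\,d\zeta\Big| .
\]
For an amplitude in $C_c^\infty(\R^d\setminus\{0\})$, this supremum is $O(|t|^{-(d-1)/2})$ by stationary phase. Approximating $|\hat\rho|^2$ in $L^1$, we see that the bounded function $\beta$ tends to $0$ at infinity. Young's inequality gives $\|\mathcal S\|^2\le h^{-d}\int_{-T}^T\beta(t/h)\,dt=o(h^{-d})$.
\end{proof}

The last lemma follows from Price's differentiation formula \cite{Pri}. We use $\GG$ and $\Pi$ as in Section 3.2.

\begin{lem}\label{price}
Let $H:\R^2\to\R^2$ be smooth and odd, with bounded derivatives of every positive order. For $X,Y\in\GG^2$,
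\[
\big|\EE[(I-\Pi)H(X)\cdot(I-\Pi)H(Y)]\big|\le C\|D^2H\|_\infty^2\,\big|\EE[X\otimes Y]\big|^2,
\]
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Let $Y'$ be a copy of $Y$ independent of $(X,Y)$. For $\theta\in[0,1]$, put $Y_\theta=\theta Y+\sqrt{1-\theta^2}\,Y'$ and $\phi(\theta)=\EE[H(X)\cdot H(Y_\theta)]$. Gaussian integration by parts gives
\[
\phi'(\theta)=\sum_{i,j}\EE[X_iY_j]\ \EE[\pa_iH(X)\cdot\pa_jH(Y_\theta)].
\]
Applying this formula once more, we get $|\phi''|\le C\|D^2H\|_\infty^2|\EE[X\otimes Y]|^2$. By oddness, $\phi(0)=0$. Since $\Pi H(X)=\EE[DH(X)]X$, we have $\phi'(0)=\EE[\Pi H(X)\cdot\Pi H(Y)]$. The quantity to be estimated is thus $\phi(1)-\phi(0)-\phi'(0)$, and Taylor's formula concludes the proof.
\end{proof}

\end{document}
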